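# ON THE WORST CASE RATE OF ALMOST CYCLIC SOR FOR LINEAR COMPLEMENTARITY PROBLEMS NEAR THE IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projected SOR with an almost cyclic control of window $C$ and relaxation parameters bounded away from 0 and 2. The matrix $M$ is symmetric of order $n$, with unit diagonal and $\|M-I\|\le\delta<1$. We construct problems that need $C^{(2/\pi)\arcsin\delta-o(1)}$ windows to halve the objective gap, and prove that for $\delta\le1/8$, in any dimension, $O(C^{(2/\pi)\delta(1+3\delta)})$ windows suffice. For small $\delta$ and unrestricted $C$, the logarithm of the worst case number of windows is $n\,e^{-\Theta(1/\delta)}$, up to an additive constant. Hence a uniform rate exists up to $\delta$ of order $1/\log n$, and no further.

Running title: **Worst Case of Almost Cyclic SOR.**

## 1. Introduction

This paper concerns the speed of SOR on the linear complementarity problem (*LCP*)

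$$z\ge0,\qquad Mz+b\ge0,\qquad z^t(Mz+b)=0, \tag{1}$$

with $M$ symmetric. De Pierro and Iusem [1] proved that the whole SOR sequence converges when $M$ is positive semidefinite with positive diagonal and (1) is solvable, and that the rate is linear at a nondegenerate limit. Their control is almost cyclic: indices may be repeated at will, provided that each window of $C$ steps contains all of them. Their argument rests on a contraction of the dual error over each window. Luo and Tseng [8] later obtained linear convergence without nondegeneracy. We ask how good the contraction over a window can be guaranteed to be.

Much is known when no index is repeated. At a fixed condition number, Oswald [9] showed that $O(\log^2n)$ sweeps halve the error of a linear system, and that logarithmic terms are necessary; see also [10]. Li et al. [7] extended the upper bound to separable nonsmooth terms, and Sun and Ye [12] gave lower bounds for ill conditioned matrices. When repetitions are allowed, complexity estimates such as those of [5] lose a fixed power of $C$. Estimates independent of the order of the steps appear in [3] and [6]. These results do not say what repetitions cost on a well conditioned problem.

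Let $M$ have unit diagonal and $\|M-I\|\le\delta$, and let the relaxation parameters lie in $[\varepsilon,2-\varepsilon]$. Let $1/R(n,C,\delta)$ be the fraction of the objective gap that one window is guaranteed to remove. We write $\infty$ for an unrestricted argument. For $\delta\le1/8$ we prove

$$C^{\frac2\pi\arcsin\delta-o(1)}\le R(\infty,C,\delta)\le c(\delta,\varepsilon)\,C^{\frac2\pi\delta(1+3\delta)}\qquad(C\to\infty), \tag{2}$$

$$2^{\,ne^{-145/\delta}-9}\le R(n,\infty,\delta)\le\frac{19}{\varepsilon}\exp\big(6ne^{-1/(9\delta)}\big). \tag{3}$$

By (2), the exponent of the window is $2\delta/\pi+O(\delta^2)$. The lower bound in (2) holds for all $\delta<1$. By (3), there is a threshold at $\delta$ of order $1/\log n$. If $\delta\log n$ is small, every control halves the gap in a bounded number of windows. If $\delta\log n$ is a large constant, cyclic controls still do so, but some almost cyclic controls need $\exp(n^{0.99})$ windows. The examples have nondegenerate solutions and periodic controls, and their slow rate persists forever.

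Section 2 fixes the notation. The examples are built in Section 3, and the upper bounds are proved in Section 4. Several ingredients are classical. Comparing the displacement of an orbit with the sum of its squared steps is the subject of [6]. The dyadic decomposition and the truncated Hilbert matrix go back to Rademacher and Menshov, and triangular truncation was applied to SOR in [9]. The constant in (2) comes from the angle between past and future, in the sense of [4], of fractional Gaussian noise.

## 2. The Algorithm and Its Worst Case Rate

Scaling the variables does not alter SOR, so we take $M$ with unit diagonal. We assume $\|M-I\|\le\delta$, with $0<\delta<1$, and put

$$f(z)=\tfrac12z^tMz+b^tz,\qquad g(z)=Mz+b,\qquad\|x\|_M^2=x^tMx.$$

Problem (1) has a unique solution $z^*$, which minimizes $f$ over $z\ge0$. Unmarked norms are Euclidean or spectral, $x_S$ is the restriction of $x$ to an index set $S$, and logarithms are natural.

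**Definition 2.1.** A control $\{i(k)\}$ is almost cyclic with window $C$ if any $C$ consecutive terms include every index.

**The Algorithm (almost cyclic SOR).** Fix $\varepsilon\in(0,1]$. Given $z^0\ge0$ and $\alpha_k\in[\varepsilon,2-\varepsilon]$, set

$$z^{k+1}=z^k-\beta_ke^{i(k)},\qquad\beta_k=\min\{z^k_{i(k)},\ \alpha_kg_{i(k)}(z^k)\}. \tag{4}$$

Step $k$ is *regular* if $\beta_k=\alpha_kg_{i(k)}(z^k)$, and *truncated* otherwise. Let $D(j,k)=2(f(z^j)-f(z^k))$. In both cases $\beta_k=\alpha'g_{i(k)}(z^k)$ for some $\alpha'\in[0,\alpha_k]$, so

$$D(k,k+1)=\alpha'(2-\alpha')\,g_{i(k)}(z^k)^2\ge\tfrac\varepsilon2\beta_k^2. \tag{5}$$

**Definition 2.2.** $R(n,C,\delta)$ is the supremum of

$$\frac{f(z^0)-f(z^*)}{f(z^0)-f(z^C)}$$

over all such problems of order at most $n$, all starting points $z^0\ne z^*$, all admissible $\alpha_k$, and all controls with window $C$.

Our examples have $g(z^*)=0$. If $M=AA^t$, then $2(f(z^k)-f(z^*))$ is the squared error of the dual iterate $x^k=-A^tz^k$. The examples therefore also limit the dual contraction factor used in [1].

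## 3. Lower Bounds

In the next definition the diagonal of $M$ is arbitrary and there are no sign constraints.

**Definition 3.1.** A *chain* for $(M,b)$ consists of points $y^0,\dots,y^N$, with $y^N\ne y^0$, and nonempty index sets $S_1,\dots,S_N$, such that $y^k-y^{k-1}$ is supported in $S_k$. It has *gain at least* $G$ if

$$\|y^N-y^0\|^2\ge G\,\Theta,\qquad\Theta=\sum_{k=1}^N\big(\|g_{S_k}(y^{k-1})\|^2+\|g_{S_k}(y^k)\|^2\big).$$

We call $\Theta$ its *cost*. A chain need not decrease $f$, and its reverse is again a chain.

**Proposition 3.1.** Suppose that a symmetric matrix of order $n$, at distance at most $\delta'<1$ from $I$, has for some $b$ a chain with $N$ steps, $|S_k|\le s$ and gain at least $G\ge1$. Let $\ell$ be a positive integer with $\delta'(\ell+1)/(\ell-\delta')\le\delta<1$. Then, for $C\ge c(\delta,\varepsilon)N(s\ell)^2\log(2NG)$,

$$R(\ell n,C,\delta)\ge(1-\delta)^4G/32. \tag{6}$$

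More precisely, for each constant $\alpha_k=\alpha\in[\varepsilon,2-\varepsilon]$ there is an example with $z^*>0$ and a control of period $C$ such that

$$f(z^{jC})-f(z^*)=\rho^j\,(f(z^0)-f(z^*))\quad\text{for all }j,$$

where $1/(1-\rho)$ is at least the right side of (6).

**Proof.** We first normalize. Freeze and delete the variables that lie in no $S_k$. With $\mathbf 1\in\mathbb R^\ell$ the vector of ones, replace $M-I$, $y^k$ and $b$ by

$$(M-I)\otimes\mathbf 1\mathbf 1^t/\ell,\qquad y^k\otimes\mathbf 1/\sqrt\ell,\qquad b\otimes\mathbf 1/\sqrt\ell.$$

The gain is unchanged, and the diagonal entries are now within $\delta'/\ell$ of 1. Scale them to 1. The new matrix, still called $M$, satisfies

$$\|M-I\|\le\frac{\delta'+\delta'/\ell}{1-\delta'/\ell}\le\delta,$$

and the gain is at least $(1-\delta)^2G$. Translate so that $b=0$. After reversing the chain if necessary, $\|y^0\|_M^2\ge(1-\delta)\|y^N-y^0\|^2/4$.

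Orthogonality, adjoints and operator norms now refer to $\|\cdot\|_M$. Let $Q_k$ be the orthogonal projection onto the vectors supported in $S_k$, and $P_k=I-Q_k$. Then $\|Q_ky\|_M^2\le\|g_{S_k}(y)\|^2/(1-\delta)$.

Set $x^0=y^0$, $x^k=P_kx^{k-1}$ and $u^k=y^k-x^k$. Since $P_ky^k=P_ky^{k-1}$, we have the orthogonal decomposition $u^k=Q_ky^k+P_ku^{k-1}$. Thus

$$\|u^k\|_M^2=\|u^{k-1}\|_M^2+\|Q_ky^k\|_M^2-\|Q_ku^{k-1}\|_M^2.$$

As $u^0=0$, summation gives $\sum\|Q_ku^{k-1}\|_M^2\le\sum\|Q_ky^k\|_M^2$. It follows that

$$\|x^0\|_M^2-\|x^N\|_M^2=\sum_k\|Q_k(y^{k-1}-u^{k-1})\|_M^2\le\frac{2\Theta}{1-\delta}.$$

Hence $P=P_N\cdots P_1$ satisfies $\|P\|_M^2\ge1-\theta$, where $\theta=8/((1-\delta)^4G)$.

Next we replace each $P_k$ by sweeps of regular steps through $S=S_k$. A regular step is a selfadjoint contraction. It fixes the range of $P_k$ pointwise and preserves the range of $Q_k$. If a sweep starts at $x$ supported in $S$ and has vector of steps $\beta$, then $|g_i(x)|\le2\|\beta\|/\varepsilon$ for $i\in S$. Therefore

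$$\|x\|_M^2\le\frac{4|S|\,\|\beta\|^2}{\varepsilon^2(1-\delta)}.$$

By (5), the sweep removes at least a fraction $\varepsilon^3(1-\delta)/(8|S|)$ of $\|x\|_M^2$. So $O(s\ell\log(2NG))$ sweeps approximate $P_k$ within $\theta/(2N)$. Concatenating them gives a word in the indices whose operator $W$ satisfies $\|W-P\|_M\le\theta/2$.

One period of the control consists of this word, then repetitions of one index of $S_N$, then the reversed word, with total length $C$. Its operator is $W^*FW$, where $F$ is a selfadjoint contraction and $FP=P$. This operator is selfadjoint and lies within $\theta$ of $P^*P$. It therefore has an eigenvector $x$ with eigenvalue $\lambda\ge1-2\theta$, and $\rho=\lambda^2\ge1-4\theta$.

Finally, take $z^*$ with large positive entries, $b=-Mz^*$ and $z^0=z^*+x$. The errors are bounded by $\|x\|_M$, so every step of (4) is regular. □

**Proposition 3.2.** Let $0<\gamma<1$. For nonzero $\zeta\ge0$ in $C_c^\infty(0,1/2)$, put

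$$I_\pm=\iint\zeta(x)\zeta(y)\,|x\pm y|^{-\gamma}\,dx\,dy.$$

The ratio $I_+/I_-$ can be made arbitrarily close to $\cos(\pi\gamma/2)$.

**Proof.** The ratio is invariant under dilations, so any compact support in $(0,\infty)$ will do. Take $\zeta(x)=x^{\gamma/2-1}h((\log x)/L)$ with $h\ge0$ a smooth bump. Substitute $x=e^u$, $y=e^{u'}$ and let $L\to\infty$. The ratio tends to

$$\frac{\int(2\cosh(u/2))^{-\gamma}du}{\int|2\sinh(u/2)|^{-\gamma}du}=\frac{\mathrm B(\gamma/2,\gamma/2)}{2\,\mathrm B(\gamma/2,1-\gamma)}=\cos\frac{\pi\gamma}2,$$

by the reflection formula for the gamma function. □

We shall use Kreĭn's extension theorem (see [2]). If a linear map $E_0$ from a subspace of $\mathbb R^n$ into $\mathbb R^n$ satisfies $\langle E_0x,x'\rangle=\langle x,E_0x'\rangle$ on that subspace, then it extends to a symmetric matrix of the same norm.

**Theorem 3.1.** For every $0<\delta<1$,

$$\liminf_{C\to\infty}\frac{\log R(\infty,C,\delta)}{\log C}\ge\frac2\pi\arcsin\delta.$$

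**Proof.** Fix $0<\gamma<(2/\pi)\arcsin\delta$ and $\nu>0$. By Proposition 3.2, choose $\zeta$ so that $\kappa=I_+/I_-$ satisfies $\sqrt{1-\delta^2}<\kappa<1$. Constants below do not depend on $N$.

Put $\eta=N^{-\nu}$ and $a_j=e^{j\eta}$, keeping the $j\ge0$ with $a_j\le N^{1/(1-\gamma)}$. For $m\in\mathbb Z$, define a pair of row vectors by

$$v^\pm_{j,m}(k)=\eta\,a_j^{(\gamma-1)/2}\,\zeta\big(\pm(k/a_j-m\eta)\big),\qquad1\le k\le N.$$

Let $V$ have as rows the finitely many pairs that are not both zero. Let $\Pi$ be the permutation matrix that exchanges the members of each pair. We claim that, for $\tau=|k-k'|\ge1$,

$$(V^tV)_{kk'}=I_-\tau^{\gamma-1}+O(1/N),\qquad(V^t\Pi V)_{kk'}=I_+\tau^{\gamma-1}+O(1/N). \tag{7}$$

By Poisson summation, a Riemann sum of mesh $\eta$ for a Schwartz function has error $O(\eta^p)$ for every $p$. This holds uniformly over translates and over bounded families of such functions. Take $p\ge1/\nu$. Summing over $m$ turns the two entries in (7) into

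$$\sum_j\eta\,a_j^{\gamma-1}\big(\Phi(\tau/a_j)+O(1/N)\big),$$

with $\Phi(x)=2\int\zeta(y)\zeta(y+x)\,dy$ and $\Phi(x)=\int\zeta(y)\zeta(x-y)\,dy$, respectively. We have $\sum_j\eta a_j^{\gamma-1}=O(1)$, and $\Phi(x)=0$ for $x\ge1$. Extending the main sum to all $j\in\mathbb Z$ thus changes it by $O(1/N)$. The extended sum is $\tau^{\gamma-1}$ times a Riemann sum for the Schwartz function $e^{(\gamma-1)u}\Phi(e^{-u})$. Its integral is $\int_0^\infty x^{-\gamma}\Phi(x)\,dx$, which equals $I_-$ and $I_+$, respectively. This proves (7).

The diagonal entries of both matrices are $O(1)$. Hence $\|V^t\Pi V-\kappa V^tV\|\le c_1$ for a constant $c_1>0$. Append to $V$ the $N$ rows of $c_2I_N$, where $(1-\kappa)c_2^2=c_1$, and let $\Pi$ fix them. Now $V^t\Pi V-\kappa V^tV$ is positive semidefinite. For $x$ in the range of $V$, it follows that

$$\|\kappa\Pi x-x\|^2=(1+\kappa^2)\|x\|^2-2\kappa\langle\Pi x,x\rangle\le(1-\kappa^2)\|x\|^2.$$

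Kreĭn's theorem gives a symmetric $M$ with

$$MV=\kappa\Pi V,\qquad\|M-I\|\le\delta':=\sqrt{1-\kappa^2}<\delta.$$

Let $y^k$ be the sum of the first $k$ columns of $V$, and let $S_k$ be the support of column $k$. If $i$ is paired with $i'$, then $g_i(y^k)=b_i+\kappa y^k_{i'}$. One member of each pair finishes moving before the other starts. So $y_{i'}$ has one and the same value at both ends of every step with $i\in S_k$, and we choose $b_i$ to make $g_i$ vanish there. For the appended rows take $b_i=0$.

The cost is $\kappa^2c_2^2N$, while (7) gives $\|y^N\|^2\ge c_3N^{1+\gamma}$ for large $N$. The gain is thus at least $c_4N^\gamma$. Also $|S_k|=O(\eta^{-2}\log N)$.

Proposition 3.1 applies with a fixed $\ell$ whenever $N$ is large and $C\ge N^{1+5\nu}$. It yields $R(\infty,C,\delta)\ge c_5C^{\gamma/(1+5\nu)}$ for all large $C$. Let $\nu\to0$ and $\gamma\to(2/\pi)\arcsin\delta$. □

The preceding chain has more variables than steps. To obtain (3) we must reuse variables.

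**Proposition 3.3.** Let $0<\mu\le1/12$, let $K$ be a power of 2 with $\mu(\log K-1)\ge4$, and let $L\ge1$. Some symmetric $M$ of order $4K^3(L+1)$, with $\|M-I\|\le4\mu$, has for a suitable $b$ a chain of gain at least $2^{L-1}$.

**Proof.** *The matrix.* Let $B$ be the $K\times K$ matrix with zero diagonal and $B_{im}=\mu/(i-m)$ for $i\ne m$. Hilbert's inequality gives $\|B\|\le\pi\mu$. Let $T$ be the strictly lower triangular part of $B$, and put

$$\tau=\frac{\mathbf 1^tT\mathbf 1}{K}\ge\mu(\log K-1)\ge4,\qquad\theta_l=\tfrac14(B^tT)_{ll}\in[0,\mu^2].$$

From a Hadamard matrix, take pairwise orthogonal vectors $h^1,\dots,h^K\in\{\pm1\}^{2K}$, each with zero sum.

The variables are $z_{jlids}$, with $0\le j\le L$, $1\le l,i\le K$, $d=\pm1$ and $1\le s\le2K$. We call $j$ the *layer*. The linear forms

$$X^j_{l,i}=\frac1{2\sqrt K}\sum_{d,s}z_{jlids},\qquad Y^j_{p,l}=\frac1{2K}\sum_{i,d,s}d\,h^p_s\,z_{jlids}$$

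are orthonormal. Write $X^j_l=(X^j_{l,i})_i$ and $Y^j_p=(Y^j_{p,l})_l$. Define $M$ by

$$z^tMz=\|z\|^2-2\sum_{j=1}^L\sum_l\langle X^j_l,BY^{j-1}_l\rangle+\sum_{j=0}^{L-1}\sum_{p,l}\theta_l(Y^j_{p,l})^2.$$

Then $\|M-I\|\le\pi\mu+\mu^2\le4\mu$.

*The chain.* For $1\le p\le K$ we define *stroke $p$ of layer $j$*. It is a polygonal path in the variables of layers $0,\dots,j$, starts at zero, and has phases $l=1,\dots,K$.

- If $j=0$, phase $l$ is one segment, along which each $z_{0lids}$ with $h^p_s=1$ goes from $0$ to $d$.
- If $j\ge1$, then in phase $l$ the lower layers traverse stroke $l$ of layer $j-1$, first forwards ($d=1$) and then backwards ($d=-1$). While they are in their phase $m$ and direction $d$, each $z_{jlids}$ with $i>m$ and $h^p_s=1$ moves according to

$$\Delta z_{jlids}=\frac{B_{im}}{2\sqrt K}\,\Delta Y^{j-1}_{l,m}. \tag{8}$$

The variables named in these rules are *active*, and the others stay fixed. Our chain consists of the vertices of stroke 1 of layer $L$. It has $N=K(2K)^L$ segments, and $S_k$ is the set of variables active on segment $k$. At every point of the chain, layers $0,\dots,j$ are at a point of some stroke of layer $j$.

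The sum of $h^{p'}_s$ over $\{s:h^p_s=1\}$ is $K$ if $p'=p$, and zero otherwise. So in phase $l$ of stroke $p$ of layer $j$, the only form $Y^j$ that changes is $Y^j_{p,l}$. It goes from $0$ to a number $w_j$, where $w_0=K$. For $j\ge1$, the net change in this phase of $z_{jlids}$ with $h^p_s=1$ is $d\,(T\mathbf 1)_iw_{j-1}/(2\sqrt K)$. Hence

$$w_j=\tfrac12\tau\sqrt K\,w_{j-1}. \tag{9}$$

Summing (8) over the $K$ active values of $s$ shows that, at all times,

$$X^j_l=\tfrac14TY^{j-1}_l\qquad(j\ge1,\ 1\le l\le K). \tag{10}$$

*The cost.* For $1\le j<L$, the component $(Mz)_{jlids}$ equals

$$\Big[z_{jlids}-\frac{(BY^{j-1}_l)_i}{2\sqrt K}\Big]+\frac d{2K}\sum_{p'}h^{p'}_s\big[\theta_lY^j_{p',l}-(B^tX^{j+1}_{p'})_l\big]. \tag{11}$$

For $j=L$ the second term is absent. For $j=0$ the first bracket is just $z_{0lids}$.

Suppose this variable is active, in stroke $p$. If $j\ge1$, the lower layers are in a phase $m<i$, so $(BY^{j-1}_l)_i=(TY^{j-1}_l)_i$. By (8), the first bracket is $0$ if $d=1$, and is $-(T\mathbf 1)_iw_{j-1}/(2\sqrt K)$ if $d=-1$.

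In the second term, $Y^j_{p'}=0$ for $p'\ne p$, and $h^p_s=1$. By (10) and the choice of $\theta_l$, the moving form $Y^j_{p,l}$ cancels. What remains is

$$-\frac{d\,w_j}{8K}\sum_{l'<l}(B^tT)_{ll'}.$$

These values depend only on the variable, and not on $p$ or on the time. We can therefore choose $b$ so that $g$ vanishes at every active variable of a layer $j\ge1$, and equals $z_{0lids}$ at every active variable of layer 0.

Each segment then costs $2K^2$. The final point has squared norm at least $\sum_l(Y^L_{1,l})^2=Kw_L^2$. By (9), the gain is at least

$$\frac{K^3(\tau^2K/4)^L}{2K^3(2K)^L}=\frac12\Big(\frac{\tau^2}8\Big)^L\ge2^{L-1}.\qquad\square$$

**Theorem 3.2.** If $0<\delta\le1/8$, then $R(n,\infty,\delta)\ge2^{\,ne^{-145/\delta}-9}$ for every $n$.

**Proof.** Take $\mu=\delta/12$, and let $K$ be the least power of 2 with $\log K\ge1+48/\delta$. Then $4K^3\le32e^{3+144/\delta}\le e^{145/\delta}$. Put $L=\lfloor n/(4K^3)\rfloor-1$. If $L<1$, the claim follows from $R\ge1$. Otherwise Propositions 3.3 and 3.1, with $\delta'=\delta/3$ and $\ell=1$, give

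$$R\ge(7/8)^4\,2^{L-6}\ge2^{L-7}.$$

Finally, $L\ge ne^{-145/\delta}-2$. □

## 4. Convergence Results

In this section $\delta\le1/8$ and $E=M-I$. Truncated steps and degenerate solutions are allowed. Define the residual $r_i(z)\ge0$ by

$$r_i(z)^2=\max_{d\ge-z_i}(-2g_id-d^2)=\begin{cases}g_i^2,&g_i\le z_i,\\2g_iz_i-z_i^2,&g_i>z_i,\end{cases}$$

where $g=g(z)$. For fixed $z_i$, the residual is a 1-Lipschitz function of $g_i$, and $r_i\le|g_i|$.

**Proposition 4.1.**

(a) $D(k,k+1)\ge\varepsilon\,r_{i(k)}(z^k)^2$.

(b) $2(f(z)-f(z^*))\le\frac87\|r(z)\|^2$ for $z\ge0$.

(c) If the steps in $[j,k)$ use only indices of $S$, then $\|z^k-z^j\|\le3\|r_S(z^j)\|$.

**Proof.** If $\alpha'\ge\min\{\alpha_k,1\}$ in (5), then $\alpha'(2-\alpha')\ge\varepsilon$. Otherwise $\beta_k=z_i<g_i$ for $i=i(k)$, and $D(k,k+1)=r_i^2$. This proves (a).

Let $\mu=1-\delta$. If $d$ is supported in $S$ and $z+d\ge0$, then $\mu d_i\ge-z_i$, so

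$$2(f(z)-f(z+d))\le\sum_{i\in S}(-2g_id_i-\mu d_i^2)\le\|r_S(z)\|^2/\mu.$$

This gives (b). By strong convexity, it also places both $z^j$ and $z^k$ within $\|r_S(z^j)\|/\mu$ of the minimizer of $f$ over the feasible points that agree with $z^j$ off $S$. This gives (c). □

**Proposition 4.2.** Let $j=t_0\le t_1\le\dots\le t_m\le k$, with $m<2^q$. Suppose that the first use in $[j,k)$ of each index of a set $J$ occurs at one of these times. Then

$$\|r_J(z^j)\|\le\sqrt{D(j,k)/\varepsilon}+\delta\sum_{h=0}^{q-1}V_h,\qquad V_h^2=\sum_{1\le l\le m/2^h}\big\|z^{t_{l2^h}}-z^{t_{(l-1)2^h}}\big\|^2.$$

**Proof.** Let $i\in J$ be first used at time $t_p$. Its coordinate has not moved before then, so

$$r_i(z^j)\le r_i(z^{t_p})+|(E(z^{t_p}-z^{t_0}))_i|.$$

Proposition 4.1(a) bounds the norm of the vector of first terms. For the second terms, split $[0,p]$ into dyadic intervals, at most one of each length $2^h$. An interval with increment $\Delta$ contributes at most $\|E\Delta\|^2\le\delta^2\|\Delta\|^2$ to the sum of squares over $i$. So the intervals of length $2^h$ contribute a vector of norm at most $\delta V_h$. □

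For one cyclic sweep, (5) gives $V_h^2\le\sum\beta_k^2\le2D(0,n)/\varepsilon$. We recover the familiar estimate of the type found in [9] and [7]:

$$\frac{f(z^0)-f(z^*)}{f(z^0)-f(z^n)}\le\frac8{7\varepsilon}\big(1+\sqrt2\,\delta\lceil\log_2n\rceil\big)^2. \tag{12}$$

**Theorem 4.1.** If $0<\delta\le1/8$, then $R(n,\infty,\delta)\le(19/\varepsilon)\exp(6ne^{-1/(9\delta)})$.

**Proof.** Fix a finite run. Let $\Lambda_s$ be the least nonnegative constant such that

$$\|r_S(z^j)\|\le\Lambda_s\sqrt{D(j,k)/\varepsilon}$$

whenever the set $S$ of indices used in $[j,k)$ has at most $s$ elements. It is finite, because $D(j,k)=0$ forces $r_S(z^j)=0$. Put $\Lambda_s=0$ for $s\le0$.

Let $q=\lfloor1/(6\delta)\rfloor$ and $m=2^q-1$. In such an interval, let $J$ consist of the last $\min\{m,|S|\}$ indices to appear, and let $t_1<t_2<\cdots$ be their first times. Then $S\setminus J$ is exactly the set used in $[j,t_1)$. Proposition 4.1(c) gives $V_h\le3\Lambda_s\sqrt{D(j,k)/\varepsilon}$. By Proposition 4.2,

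$$\Lambda_s\le\Lambda_{s-m}+1+3\delta q\,\Lambda_s.$$

Since $3\delta q\le1/2$, we get $\Lambda_s+2\le2(\Lambda_{s-m}+2)$. Thus $\Lambda_n\le4\cdot2^{n/m}$, and Proposition 4.1(b) gives $R\le19\cdot4^{n/m}/\varepsilon$. It remains to note that $m\ge e^{1/(9\delta)}/4$. □

To match the constant in Theorem 3.1, we measure the iterates in a fractional Sobolev seminorm in time. For $0<a<2$, put

$$[\phi]_a^2=A_a\iint_{x<y}\frac{|\phi(x)-\phi(y)|^2}{(y-x)^{1+a}}\,dx\,dy=\frac1{2\pi}\int|\xi|^{a-2}|\widehat{\phi'}(\xi)|^2d\xi,$$

where $A_a=\Gamma(1+a)\sin(\pi a/2)/\pi$. The fractional integral and derivative used below are standard [11].

**Proposition 4.3.** Let $0<\gamma<1$. Let $z,u:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with finitely many pieces, and constant near $\pm\infty$. Let $\Omega$ be a finite union of compact intervals. If $z'=0$ off $\Omega$ and $u=z$ on $\Omega$, then

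$$\sin(\pi\gamma/2)\,[z]_{1+\gamma}\le(1+3\gamma)\,[u]_{1+\gamma}.$$

**Proof.** Assume $\Omega\neq\emptyset$, write $\sigma=\sin(\pi\gamma/2)$, and set

$$q(y)=\frac1{\Gamma(1-\gamma)}\int_{x<y}z'(x)(y-x)^{-\gamma}dx.$$

Call the bounded components of $\mathbb R\setminus\Omega$ *gaps*. Define $\phi=q$ on $\Omega$, and $\phi=0$ on the two unbounded components. On each gap, let $\phi$ equal the value of $q$ at the right endpoint. Then $\phi$ has compact support and bounded variation, so

$$\psi(y)=\frac{1-\gamma}{\Gamma(\gamma)}\int_{x>y}\frac{\phi(y)-\phi(x)}{(x-y)^{2-\gamma}}\,dx=-\frac1{\Gamma(\gamma)}\int_{x>y}(x-y)^{\gamma-1}d\phi(x)$$

is integrable. We have

$$\int q\psi=\int\phi z'=\int qz'=\sigma[z]_{1+\gamma}^2,\qquad\int\phi\psi=\sigma[\phi]_{1-\gamma}^2. \tag{13}$$

The first equality follows from Fubini's theorem and the beta integral. The second holds because $z'$ is supported in $\Omega$. The third uses the Fourier transform $2\Gamma(1-\gamma)\sigma|\xi|^{\gamma-1}$ of $|x|^{-\gamma}$. The last follows from the reflection formula and the identity

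$$\int\phi(y)\big(\phi(y)-\phi(y+t)\big)dy=\tfrac12\int\big(\phi(y)-\phi(y+t)\big)^2dy.$$

The product $(q-\phi)\psi$ vanishes outside the gaps, since $q=0$ to the left of $\Omega$ and $\psi=0$ to the right of it. To estimate it on a gap, put

$$F(y)=\int_{x<y}\frac{(z(y)-z(x))^2}{(y-x)^{2+\gamma}}dx,\qquad H(y)=\int_{x>y}\frac{(\phi(y)-\phi(x))^2}{(x-y)^{2-\gamma}}dx.$$

First let the gap be $(0,1)$. Integration by parts gives

$$q(y)-q(1)=\frac\gamma{\Gamma(1-\gamma)}\int_0^\infty\big(z(y)-z(-t)\big)\big[(y+t)^{-1-\gamma}-(1+t)^{-1-\gamma}\big]dt.$$

The square bracket lies between $0$ and $(1+\gamma)(1-y)(1+t)^{-1}(y+t)^{-1-\gamma}$. Also $\int_0^\infty t^{-\gamma}(1+t)^{-2}dt=\Gamma(1-\gamma)\Gamma(1+\gamma)$. The Schwarz inequality therefore yields

$$(q(y)-\phi(y))^2\le\frac{\gamma^2(1+\gamma)^2\Gamma(1+\gamma)}{\Gamma(1-\gamma)}(1-y)^2F(y).$$

Only $x\ge1$ contributes to $\psi(y)$, so the same inequality gives

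$$\psi(y)^2\le\frac{1-\gamma}{\Gamma(\gamma)^2}(1-y)^{\gamma-1}H(y).$$

Multiply these bounds and use

$$A_{1+\gamma}A_{1-\gamma}=(1-\gamma^2)\,\Gamma(1+\gamma)\Gamma(1-\gamma)\cos^2(\pi\gamma/2)/\pi^2.$$

The result is

$$\big((q-\phi)\psi\big)^2\le4\gamma^2(1+\gamma)\sigma^2\,(A_{1+\gamma}F)(A_{1-\gamma}H).$$

This estimate is invariant under translations and dilations, so it holds on every gap. Now $\int A_{1+\gamma}F=[z]^2_{1+\gamma}$ and $\int A_{1-\gamma}H=[\phi]^2_{1-\gamma}$. Together with (13), this gives

$$[\phi]_{1-\gamma}^2\le[z]_{1+\gamma}^2+3\gamma\,[z]_{1+\gamma}[\phi]_{1-\gamma},$$

whence $[\phi]_{1-\gamma}\le(1+3\gamma)[z]_{1+\gamma}$.

On each gap, $\phi$ is constant and $u'$ has integral zero. Therefore

$$\sigma[z]_{1+\gamma}^2=\int\phi z'=\int\phi u'\le[\phi]_{1-\gamma}[u]_{1+\gamma},$$

and the claim follows. □

**Proposition 4.4.** Let $0<\gamma<1$ and $\delta(1+3\gamma)<\sin(\pi\gamma/2)$. For every control and all $j<k$,

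$$\|z^k-z^j\|^2\le c(\gamma,\delta,\varepsilon)\,(k-j)^\gamma D(j,k).$$

**Proof.** It suffices to treat a run $z^0,\dots,z^N$. Extend its sequences by constants outside $[0,N]$, and identify sequences with their linear interpolants. Write $[\cdot]=[\cdot]_{1+\gamma}$. For vector functions, $[\cdot]^2$ is summed over the components.

We need one estimate. Suppose that a sequence $p$ has constant values $h_l$ on finitely many disjoint integer intervals, called plateaus, and is zero elsewhere. Then

$$[p]^2\le c(\gamma)\sum_lh_l^2. \tag{14}$$

Indeed, for each plateau at most $2m$ pairs $(k,k+m)$ have exactly one member in it. So $\sum_k|p(k+m)-p(k)|^2\le4m\sum h_l^2$. By convexity and the triangle inequality, for all $t>0$,

$$\int|p(x+t)-p(x)|^2dx\le16\min\{t,t^2\}\sum h_l^2.$$

Integration against $t^{-2-\gamma}dt$ proves (14).

Put $u^k=z^k-g(z^k)=-Ez^k-b$, so that $[u]\le\delta[z]$. Fix an index $i$. Let $\Omega$ be the union of the intervals $[k,k+1]$ over its regular steps, and let $\Sigma_i=\sum_{i(k)=i}\beta_k^2$.

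Let $p(k)$ be the total amount subtracted from $z_i$ before time $k$ by truncated steps since its last regular step, or since the start if there was none. A truncated step sets $z_i$ to zero. So at most one truncated step is nonzero before the next regular step, and $p$ consists of plateaus whose heights are the $\beta_k$ of distinct steps. Thus $\tilde z_i=z_i+p$ varies only on $\Omega$, and $[\tilde z_i-z_i]^2\le c\Sigma_i$ by (14).

Let $\tilde u_i$ equal $\tilde z_i$ at the integers of $\Omega$, and $u_i$ at the other integers. At the integers of $\Omega$ we have $\tilde u_i-u_i=p+g_i$. At both ends of a regular step $k$, $|g_i|\le|\beta_k|/\varepsilon$. Moreover, a plateau of $p$ can meet $\Omega$ only at its last point. Applying (14) to plateaus of one point gives $[\tilde u_i-u_i]^2\le c\Sigma_i$.

Proposition 4.3 applies to each pair $(\tilde z_i,\tilde u_i)$. Summing squares over $i$, and using the triangle inequality and (5), we obtain

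$$[z]\le\frac{\delta(1+3\gamma)}{\sin(\pi\gamma/2)}\,[z]+c\sqrt{D(0,N)}.$$

Since $[z]$ is finite, it follows that $[z]^2\le cD(0,N)$. Finally,

$$\|z^N-z^0\|=\Big\|\int1_{[0,N]}\,z'\Big\|\le[1_{[0,N]}]_{1-\gamma}\,[z]=c(\gamma)N^{\gamma/2}[z].\qquad\square$$

**Theorem 4.2.** If $0<\delta\le1/8$, then $R(\infty,C,\delta)\le c(\delta,\varepsilon)\,C^{(2/\pi)\delta(1+3\delta)}$ for every $C$.

**Proof.** Let $\gamma=(2/\pi)\delta(1+3\delta)$. Using $\sin x\ge x-x^3/6$, we find

$$\delta(1+3\gamma)\le\delta+2.7\delta^2<\delta+2.9\delta^2\le\sin(\pi\gamma/2).$$

Apply Proposition 4.2 to the first window, with all indices, $t_l=l$, $m=C-1$ and $q=\lceil\log_2C\rceil$. Proposition 4.4 gives $V_h^2\le c\,2^{h\gamma}D(0,C)$. Summing the geometric series, we get $\|r(z^0)\|^2\le c\,C^\gamma D(0,C)$. Proposition 4.1(b) completes the proof. □

This establishes (2) and (3). Substituting $\delta=a/\log n$ in (3) and (12) gives the threshold.

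**Corollary 4.1.** Let $\delta=a/\log n\le1/8$.

(a) If $a\le1/9$, then $R(n,\infty,\delta)\le19e^6/\varepsilon$.

(b) If $a>145$, then $R(n,\infty,\delta)\ge2^{\,n^{1-145/a}-9}$. On the same class of problems, every cyclic sweep removes a fraction of the gap that is bounded below in terms of $a$ and $\varepsilon$ alone.

The constants $1/9$ and $145$ have not been optimized. We have also not decided whether the factor $1+3\gamma$ in Proposition 4.3 can be removed. If it can, the exponent in (2) is exactly $(2/\pi)\arcsin\delta$.
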